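\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qlin}{\mathcal{Q}_{\mathit{lin}}}
\newcommand{\query}[2]{\langle{#1}\,|\,{#2}\rangle}
\newcommand{\Set}[1]{\mathit{Set}({#1})}
\newcommand{\core}[1]{\mathit{core}({#1})}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\ot}{\overline{\tau}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Non-Termination Criterion for Binary CLP($\Qlin$) Clauses\\
That Is Complete for Well-Moded Classes of Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

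\begin{document}
\maketitle

\begin{abstract}
Payet and Mesnard gave a sufficient condition for a query to loop with
respect to a binary CLP clause. They used it to find out which classes of
queries, described by their ground argument positions, contain a looping
query. We study this question for one recursive binary clause over linear
rational arithmetic, with strict and non-strict inequalities. We give a
criterion in an operational form and in an equivalent logical form, and we
prove that it is decidable. It is sound for every class and accepts every
class that their theorem proves non-terminating in this domain. It is
complete for well-moded classes, whose ground arguments determine the
corresponding arguments of the recursive call. No decidable criterion is
sound and complete for all classes: the question is $\Sigma^0_2$-complete
for the class of ground queries, and undecidable for classes with one
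ground position.
\end{abstract}

\section{Introduction}

Termination analyzers for logic programs report their results in terms of
\emph{classes of queries}: a set $m$ of argument positions stands for the
queries whose arguments in $m$ are ground. Non-termination analysis looks
for a looping query in a class, which shows that the class cannot be added
to a termination condition~\cite{PM06}. Through the binary
unfoldings~\cite{CT99}, both analyses lead to recursive binary clauses.

For such clauses, Payet and Mesnard~\cite{PM09} gave a criterion that is
generic in the constraint domain. Their Theorem~4.19 says that the head
of a clause loops if the body is more general than the head, up to some
\emph{derivation neutral} (DN) positions. This condition is not necessary.
Their Example~4.33 is the clause
\begin{equation}\label{eq-running}
p(X_1,X_2)\leftarrow X_1\leq X_2\land Y_1=X_1+1\land Y_2=X_2
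\diamond p(Y_1,Y_2)
\end{equation}
of linear rational arithmetic $\Qlin$. They observe that the class $\{1\}$
contains a looping query, and that their method cannot find it because the
two arguments interact.

A binary clause of $\Qlin$ can also be read as a linear-constraint loop;
see the survey~\cite{BGOW26}. Termination of deterministic loops was decided
in~\cite{Tiw04,Bra06}. For nondeterministic loops with non-strict
constraints, the existence of an infinite real or rational execution has
recently been proved decidable~\cite{KOW26}, and indeed
NP-complete~\cite{WT26,ZZG26}. The existence of a uniform bound on the length
of executions is coNP-complete~\cite{ZZG26}; a deterministic case was treated
earlier in~\cite{FGGL26}. In CLP terms, an infinite rational execution makes
every class non-terminating, and a uniform bound makes every class
terminating. Clause~(\ref{eq-running}) has neither, and the answer then
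depends on the class.

The contribution of this paper is a decidable criterion for classes of
queries to one recursive binary clause of $\Qlin$. It is sound for every
class, it strictly extends the criterion of~\cite{PM09} in this domain, and
\emph{it is complete for well-moded classes} (Theorems~\ref{thm-main}
and~\ref{thm-algo}). It rests on the notion of a \emph{persistent} set of
positions, one that can be kept ground all along an infinite derivation.
Persistence of all the positions is the existence of an infinite rational
execution, and persistence of the empty set is the absence of a uniform
bound. We decide persistence for every set of positions, and we allow strict
inequalities. We also prove that completeness cannot be extended to all
classes (Theorem~\ref{thm-hard}).

Several of our tools have earlier sources. Lemma~\ref{lem-balanced} is a
one-variable form of the local-global principle of~\cite{EMT03}; see
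also~\cite{Don23}. Exponential-polynomial witnesses appear
in~\cite{KOW26,WT26}. Closest to our proofs is the work of Wang and
Tan~\cite[Sections~3 and~4]{WT26}. They extract such witnesses from the poles
of parametric linear programs, prove growth estimates like
Lemma~\ref{lem-decay}, and obtain rational executions by rounding free
inputs. The descent through rational subspaces goes back to~\cite{Bra06}.
We prove the versions that we need, in which only some positions have to be
rational and the others need not have any infinite sequence of values.

Section~\ref{sec-prelim} fixes the notation. Section~\ref{sec-criterion}
states the criterion in operational form. Section~\ref{sec-decide} gives its
logical form and an algorithm, and Section~\ref{sec-hard} deals with classes
that are not well-moded. Full proofs are collected in the appendices.

Unlike the criterion of~\cite{PM09}, \emph{our results are specific to
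$\Qlin$}. We prove decidability only and claim no complexity bound.

\section{Preliminaries}\label{sec-prelim}

A \emph{constraint} of $\Qlin$ is a finite conjunction of linear equalities
and of strict or non-strict linear inequalities with rational coefficients,
interpreted over $\Q$. It has a rational solution as soon as it has a real
one. Throughout, a \emph{clause} has the form
$r:=p(\tilde X)\leftarrow c\diamond p(\tilde Y)$. Here $\tilde X$ and
$\tilde Y$ are disjoint sequences of $n$ distinct variables and $c$ is a
satisfiable constraint, possibly with local variables.

The \emph{relation} $R\subseteq\Q^n\times\Q^n$ of $r$ consists of the values
of $(\tilde X,\tilde Y)$ in the solutions of $c$. A \emph{path} of length
$\ell$ is a sequence $x(0),\dots,x(\ell)$ whose consecutive pairs belong to
$R$. For $m\subseteq[1,n]$, a subscript $m$ denotes projection on the
positions in $m$, and $\overline m:=[1,n]\setminus m$. Inequalities between
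vectors are componentwise.

A query $Q:=\query{p(\tilde t)}{d}$ describes the set $\Set Q\subseteq\Q^n$
of the values of $\tilde t$ in the solutions of $d$. A derivation step
equates the current atom with the head of a fresh copy of $r$ and adds the
constraint of that copy. It is allowed when the accumulated constraint is
satisfiable. So $Q$ \emph{loops}, \emph{i.e.}\ has an infinite derivation,
exactly when paths of every length start in $\Set Q$. These paths need not be
prefixes of one infinite path.

\begin{definition}[Class]
The \emph{class} $m$ consists of the queries $\query{p(\tilde t)}{d}$ in
which $d$ fixes the value of $t_i$ for each $i\in m$. It is
\emph{non-terminating} when it contains a looping query. Equivalently, for
some $a\in\Q^m$ there are paths of every length with $x(0)_m=a$.
\end{definition}

We recall what we need from~\cite{PM09}. A \emph{filter} is a pair
$\Delta=(\tau,\delta)$, where $\tau\subseteq[1,n]$ and $\delta$ is a
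non-empty subset of $\Q^\tau$ described by a query. A query $Q'$ is
\emph{$\Delta$-more general} than $Q$ when
$\Set Q_{\ot}\subseteq\Set{Q'}_{\ot}$ and $\Set{Q'}_\tau\subseteq\delta$.
By~\cite[Theorems~4.27 and~4.29, Example~4.30]{PM09}, in $\Qlin$ a filter is
DN for $r$ if and only if every $(x,y)\in R$ satisfies:
\begin{itemize}
\item[(DN1)] for each $a\in\delta$ there is $(x',y')\in R$ with $x'_\tau=a$,
  $x'_{\ot}=x_{\ot}$ and $y'_{\ot}=y_{\ot}$;
\item[(DN2)] $y_\tau\in\delta$.
\end{itemize}
Their Theorem~4.19 states that $\query{p(\tilde X)}{c}$ loops if
$\query{p(\tilde Y)}{c}$ is $\Delta$-more general than it, for some DN filter
$\Delta$. The queries that are more general or $\Delta$-more general than a
looping query then loop as well.

\section{Loop Inference for Classes of Queries}\label{sec-criterion}

\subsection{Persistent Positions: an Operational Definition}

A class only fixes values at the start of a derivation. We first ask for
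values that can be fixed at every step.

\begin{definition}[Persistent]
A set $m$ is \emph{persistent} for $r$ when there is a sequence
$u(0),u(1),\dots$ in $\Q^m$ such that, for every $\ell$, some path of length
$\ell$ satisfies $x(t)_m=u(t)$ for all $t\leq\ell$.
\end{definition}

\begin{definition}[Well-Moded]
A set $m$ is \emph{well-moded} for $r$ when, for all $(x,y),(x',y')\in R$,
the equality $x_m=x'_m$ implies $y_m=y'_m$.
\end{definition}

The positions outside a well-moded set may be updated nondeterministically,
and they may share inequalities with the positions inside it.

\begin{lemma}\label{lem-persistent}
If $m$ is persistent for $r$, then the class $m$ is non-terminating. The
converse holds if $m$ is well-moded for $r$.
\end{lemma}

\begin{example}\label{ex-running}
All four sets of positions are well-moded for clause~(\ref{eq-running}). The
paths $x(t)=(t,\ell)$ show that $\{1\}$ and $\emptyset$ are persistent, and
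the paths $x(t)=(t-\ell,0)$ show that $\{2\}$ is persistent. There is no
infinite path, so $\{1,2\}$ is not persistent and its class terminates.
\end{example}

\begin{example}\label{ex-irrational}
For a rational $\kappa>0$, consider the clause of arity~3 with constraint
\[1\leq X_1\leq X_3\land Y_1=X_2\land Y_2=3X_1-X_2\land Y_3=\kappa X_3\;.\]
The sets $\{1,2\}$ and $\{3\}$ are well-moded. The first argument follows a
recurrence with characteristic roots $\nu:=(\sqrt{13}-1)/2>1$ and
$\bar\nu:=-1-\nu$. It stays at least~1 forever only if it equals $b\nu^t$
with $b\geq1$. As $\nu$ is irrational, the class $\{1,2\}$ terminates. Fixing
$X_3$ bounds the first argument at every step. By compactness, $\{3\}$ is
therefore persistent if and only if $\kappa>\nu$. In that case the finite
paths approach an infinite real path that is irrational in the free
positions.
\end{example}

\subsection{The Criterion}

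Neutral positions can be removed from a clause without losing any
information about its classes.

\begin{definition}[Neutral]
A set $\tau$ is \emph{neutral} for $r$ when (DN1) holds for all $(x,y)\in R$
with $\delta:=\{y_\tau\mid(x,y)\in R\}$. We let $r_{\ot}$ denote the clause
$p_{\ot}(\tilde X_{\ot})\leftarrow c\diamond p_{\ot}(\tilde Y_{\ot})$, whose
positions keep their original numbers.
\end{definition}

The empty set is always neutral. Neutrality and well-modedness are sentences
of linear rational arithmetic, so both are decidable.

\begin{lemma}\label{lem-neutral}
Let $\tau$ be neutral for $r$. The class $m$ is non-terminating for $r$ if
and only if the class $m\setminus\tau$ is non-terminating for $r_{\ot}$.
\end{lemma}

\begin{definition}[Accepted]
A set $m$ is \emph{accepted} for $r$ when $m\setminus\tau$ is persistent for
$r_{\ot}$, for some neutral $\tau$.
\end{definition}

\begin{theorem}\label{thm-main}
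Let $r:=p(\tilde X)\leftarrow c\diamond p(\tilde Y)$ be a clause of $\Qlin$
and $m$ be a set of positions.
\begin{enumerate}
\item If $m$ is accepted, then the class $m$ is non-terminating.
\item The converse holds if $m$ is well-moded for $r$. More generally, it
  holds if $m\setminus\tau$ is well-moded for $r_{\ot}$, for some neutral
  $\tau$.
\item Let $\Delta=(\tau,\delta)$ be DN for $r$, and let
  $\query{p(\tilde Y)}{c}$ be $\Delta$-more general than
  $\query{p(\tilde X)}{c}$. If the class $m$ contains a query $Q$ with
  $\Set{\query{p(\tilde X)}{c}}_{\ot}\subseteq\Set Q_{\ot}$, then $m$ is
  accepted.
\end{enumerate}
\end{theorem}

The inclusion in item~3 holds for $Q=\query{p(\tilde X)}{c}$. It is preserved
when $Q$ is replaced by a more general or a $\Delta$-more general query. So
item~3 covers the classes obtained from~\cite[Theorem~4.19]{PM09}, and
Example~\ref{ex-running} shows that the extension is strict. The difficulty
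lies in deciding persistence, whose definition quantifies over infinite
sequences.

\section{Deciding Persistence}\label{sec-decide}

We fix $r$ and $m$. By Fourier--Motzkin elimination, $R$ is given by finitely
many inequalities $a\cdot x+b\cdot y+h\geq0$ or $a\cdot x+b\cdot y+h>0$. We
add a position~$0$ and replace each constant $h$ by $hx_0$. We also add the
inequalities $x_0>0$ and $\pm(y_0-x_0)\geq0$, and we set $m_0:=m\cup\{0\}$.

Let $\sigma$ be the shift of sequences, $(\sigma x)(t):=x(t+1)$. A
homogeneous form $a\cdot x+b\cdot y$ is represented by the polynomial row
$a+zb$. These rows make up a $k\times(n+1)$ matrix $P$ over $\Q[z]$, so that
$P(\sigma)x$ lists the left-hand sides of the inequalities along a sequence
$x$. Let $J\subseteq[1,k]$ be the set of strict rows. We write $P=(H\;G)$,
where $H$ consists of the columns in $m_0$. For a matrix $N$, we let $N_I$
denote its rows in $I$. A \emph{syzygy} of $N$ is a polynomial row $q$ with
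$qN=0$.

\subsection{Balanced Sets of Rows}

An inequality restricts the ground positions only through the non-negative
combinations of shifted inequalities in which the free positions cancel.

\begin{definition}[Balanced]
A set $I\subseteq[1,k]$ is \emph{balanced} when $G$ has a syzygy $q$ with
non-negative real coefficients such that $I=\{j\mid q_j\neq0\}$. Balanced
sets are closed under union, so every $I$ has a largest balanced subset
$\core I$. We set $S:=\core{[1,k]}$.
\end{definition}

\begin{lemma}\label{lem-balanced}
Let the rows of $W$ be a basis of the syzygies of $G_I$. Then $I$ is balanced
if and only if, for every real $\lambda>0$, some real row $\xi$ satisfies
$\xi W(\lambda)>0$. In particular, $\core I$ is computable.
\end{lemma}

\begin{definition}[Run]
A set $T\subseteq S$ is \emph{admissible} when $\core T\cap J=\emptyset$. A
\emph{$T$-run} is an infinite real sequence $x$ such that $x_{m_0}$ is
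rational, $P_T(\sigma)x=0$, and $P_j(\sigma)x$ is non-negative and not
eventually zero for each $j\in S\setminus T$. The run is \emph{strict} when
these last sequences are everywhere positive.
\end{definition}

A $T$-run need not be a path. It may violate the rows outside $S$, and it
vanishes on the strict rows in $T$. Intuitively, on a finite horizon the
former are repaired by large values of the free positions and the latter by
small perturbations of them.

\begin{lemma}\label{lem-run}
If $m$ is persistent, then there is a $T$-run for some admissible $T$. If
there is a strict $T$-run for some admissible $T$, then $m$ is persistent.
\end{lemma}

\begin{example}[Example~\ref{ex-running} continued]
Take $m=\{1\}$. The only non-zero entries of $G$ are $1$, in the row
$X_1\leq X_2$, and $\pm(z-1)$, in the rows of $Y_2=X_2$. Evaluation at $z=1$
shows that no balanced set contains $X_1\leq X_2$. All the other rows are in
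$S$. Let $T$ be $S$ without the row $x_0>0$. Then $T$ is admissible and
$(x_0,x_1,x_2)(t)=(1,t,0)$ is a strict $T$-run.
\end{example}

\begin{example}
Take the constraint $0<X_2\leq1\land Y_1=X_1+1\land Y_2=2X_2$ and $m=\{1\}$.
Every row is in $S$. The sequence $(1,t,0)$ is a strict $T$-run, where $T$
consists of the equalities and the strict row $X_2>0$. Evaluation at $z=2$
shows that this row is not in $\core T$. So $T$ is admissible and $\{1\}$ is
persistent.
\end{example}

\subsection{A Logical Characterization of Persistence}

The rationality of $x_{m_0}$ is an infinite condition. The next lemma reduces
it to the rationality of one vector.

\begin{lemma}\label{lem-round}
Given $T\subseteq S$, one can compute a matrix $F$ over $\Q[z]$ and a
non-zero $\chi\in\Q[z]$ such that every real sequence $x$ with
$P_T(\sigma)x=0$ has the following properties.
\begin{enumerate}
\item $\chi(\sigma)F(\sigma)x=0$.
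\item If $x_{m_0}$ is rational, then so is $F(\sigma)x$.
\item If $\alpha(x):=(F(\sigma)x)(0)$ is rational and $P_j(\sigma)x$ is
  eventually positive for all $j\in S\setminus T$, then a strict $T$-run
  exists.
\end{enumerate}
\end{lemma}

Let $d$ be the number of rows of $F$. Let $\gamma\geq1$ bound the degrees of
the entries of $P$ and $F$, and put $D:=2(n+1)\gamma+\deg\chi$. A subspace
$V\subseteq\R^d$ is \emph{rational} when $V=\ker L$ for a rational matrix
$L$. We then let $E_V$ consist of the rows of $P_T$ and of $LF$.

A \emph{monomial} is a sequence $bt^a\mu^t$ with $b,\mu\in\C\setminus\{0\}$.
Monomials are compared by the lexicographic order on $(|\mu|,a)$. In a sum,
those with the same $(\mu,a)$ are always collected.

\begin{definition}[Witness]
A \emph{witness} for $(T,V)$ is a pair of sequences
\[y(t)=\sum_{i=1}^k\beta_i^t\,y_i(t)\qquad\text{and}\qquad
e(t)=\sum_{\mu\neq0,\ \chi(\mu)=0}\mu^t\,e_\mu(t)\;,\]
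where the $\beta_i>0$ are distinct, and the $y_i$ (real) and the $e_\mu$
(complex) are vectors of polynomials of degree less than $D$, such that:
\begin{itemize}
\item $E_V(\sigma)y=0$ and $E_V(\sigma)e=0$;
\item for each $j\in S\setminus T$, the sequence $P_j(\sigma)y$ is non-zero,
  its largest monomial has a positive coefficient, and no monomial of
  $P_j(\sigma)e$ is larger.
\end{itemize}
We let $Z(T,V)\subseteq V$ be the set of the vectors $\re\alpha(e)$, where
$(y,e)$ is a witness.
\end{definition}

The sequence $y$ provides a margin in each row of $S\setminus T$, and $e$ is
a direction in which $y$ can be moved within these margins. A witness has a
fixed finite number of real parameters, and the coefficients of the monomials
above are polynomials in them. Hence $Z(T,V)$ is defined by a computable
first-order formula over the reals.

\begin{definition}[Logically Persistent]
A set $m$ is \emph{logically persistent} when, for some admissible $T$ and
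some rational subspace $V$, the set $Z(T,V)$ is non-empty and spans $V$.
\end{definition}

When the available directions span $V$, one can move $\alpha(y)$ to a
rational point. This gives the correctness of the logical form.

\begin{theorem}\label{thm-sound}
If $m$ is logically persistent, then it is persistent.
\end{theorem}

The logical form is also complete, and a suitable $V$ is found by descent.
For a given $T$, let
\begin{equation}\label{eq-descent}
V_0:=\R^d\qquad\text{and}\qquad
V_{i+1}:=\Span\big(\Q^d\cap\Span Z(T,V_i)\big)\subseteq V_i\;.
\end{equation}

\begin{theorem}\label{thm-complete}
If $m$ is persistent, then some admissible $T$ has $Z(T,V_i)\neq\emptyset$
for all $i$. Consequently, $m$ is logically persistent.
\end{theorem}

The idea is to start from a $T$-run and to build, for each row, one summand
of $y$ whose base is close to the growth rate of that row. Where this summand
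is negative in another row, the summand of that other row grows faster.

\subsection{Computing Looping Queries}

\begin{center}
\begin{tabular}{p{11.5cm}}
\hline
\multicolumn{1}{c}{An algorithm for the class $m$}\\
\hline
Input: a clause $r$ and a set of positions $m$.
\begin{enumerate}
\item For each neutral $\tau$, build $P$, $J$, $S$ for $r_{\ot}$ and
  $m\setminus\tau$, and do:
\item \hspace{0.5cm}For each admissible $T$ do:
\item \hspace{1cm}Compute~(\ref{eq-descent}) until $V_{i+1}=V_i$.
\item \hspace{1cm}If $Z(T,V_i)\neq\emptyset$, return ``accepted''.
\item Return ``not accepted''.
\end{enumerate}\\[-2ex]
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{thm-algo}
Given a clause $r$ of $\Qlin$ and any set $m$, it is decidable whether $m$ is
persistent, and the algorithm decides whether $m$ is accepted. If $m$ is
accepted, a looping query of the class $m$ can be computed.
\end{theorem}

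Together with Theorem~\ref{thm-main}, this yields:

\begin{corollary}
Given a recursive binary clause of $\Qlin$ and a well-moded set $m$, one can
decide whether the class $m$ contains a looping query, and compute such a
query if there is one.
\end{corollary}

\section{When the Class Is Not Well-Moded}\label{sec-hard}

For arbitrary classes, acceptance is only a sufficient condition. The next
result shows that every sound criterion that is decidable, or even
semi-decidable, has this limitation.

\begin{theorem}\label{thm-hard}
Consider the problem of deciding whether a class $m$ is non-terminating for a
recursive binary clause of $\Qlin$.
\begin{enumerate}
\item It is $\Sigma^0_2$-complete, already for $m=[1,n]$.
\item It is $\Pi^0_1$-hard for classes with exactly one ground position.
\end{enumerate}
Both lower bounds hold for a fixed arity and without strict inequalities.
\end{theorem}

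Thus the existence of a rational state with paths of every length is
undecidable, although the existence of an infinite rational path is
decidable. Over the integers the two properties
coincide~\cite[Section~9]{WT26}.

The proof simulates a counter machine by a recurrence
$x(t+1)=\max(0,Ax(t)+a)$, in the spirit of~\cite{SS95}. Complementary
slackness turns this recurrence into linear constraints and an initial
condition. A class provides no initial condition, so the clause itself has to
enforce one. In item~1 it does so through an irrational line, as in
Example~\ref{ex-irrational} and in~\cite{Bra06}, whose only rational point is
the origin. In item~2 the ground argument bounds the initial error, while the
scale of the simulation is forced to grow with the length of the path.

\section{Conclusion}

The filters of~\cite{PM09} give a sufficient condition for a class of queries
to be non-terminating. For one recursive binary clause of $\Qlin$, we have
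extended it to a decidable condition that is also necessary for well-moded
classes. For arbitrary classes, no decidable condition is both necessary and
sufficient. The algorithm has not been implemented. We leave open whether
persistence is in NP for every set of positions.

\begin{thebibliography}{99}
\bibitem{BGOW26} A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine and J.~Worrell.
Termination analysis of linear-constraint programs. \emph{Foundations and
Trends in Programming Languages} 10(1--2), 2026.
\bibitem{Bra06} M.~Braverman. Termination of integer linear programs.
\emph{Proc.\ CAV}, LNCS 4144, 2006.
\bibitem{CT99} M.~Codish and C.~Taboch. A semantic basis for the termination
analysis of logic programs. \emph{Journal of Logic Programming} 41(1), 1999.
\bibitem{Don23} R.~Dong. Solving homogeneous linear equations over polynomial
semirings. \emph{Proc.\ STACS}, 2023. arXiv:2209.13347.
\bibitem{EMT03} M.~Einsiedler, R.~Mouat and S.~Tuncel. When does a submodule
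of $(\R[x_1,\dots,x_k])^n$ contain a positive element? \emph{Monatshefte
f\"ur Mathematik} 140, 2003.
\bibitem{FGGL26} F.~Frohn, J.~Giesl, P.~Giesl and N.~Lommen. On deciding
constant runtime of linear loops. arXiv:2601.08492, 2026.
\bibitem{HLP} G.~H. Hardy, J.~E. Littlewood and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{KOW26} T.~Karimov, J.~Ouaknine and J.~Worrell. Termination is
decidable for linear constraint loops over the reals. arXiv:2612.11770, 2026.
\bibitem{PM06} \'E.~Payet and F.~Mesnard. Non-termination inference of logic
programs. \emph{ACM TOPLAS} 28(2), 2006.
\bibitem{PM09} \'E.~Payet and F.~Mesnard. A non-termination criterion for
binary constraint logic programs. \emph{Theory and Practice of Logic
Programming} 9(2), 2009. arXiv:0807.3451.
\bibitem{Rog67} H.~Rogers. \emph{Theory of Recursive Functions and Effective
Computability}. McGraw-Hill, 1967.
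\bibitem{Sch86} A.~Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.
\bibitem{SS95} H.~T. Siegelmann and E.~D. Sontag. On the computational power
of neural nets. \emph{Journal of Computer and System Sciences} 50(1), 1995.
\bibitem{Tiw04} A.~Tiwari. Termination of linear programs. \emph{Proc.\ CAV},
LNCS 3114, 2004.
\bibitem{WT26} X.~Wang and H.~Tan. The arithmetic of nontermination in linear
constraint loops. arXiv:2612.23692, 2026.
\bibitem{ZZG26} Y.~Zhao, T.~Zhao and T.~Gan. On the termination of linear
constraint loops. arXiv:2612.20477, 2026.
\end{thebibliography}

\appendix

\section{Proof of the results in Section~\ref{sec-criterion}}

\subsection{Lemma~\ref{lem-persistent}}
For the first claim, take $a:=u(0)$. Conversely, let $m$ be well-moded, and
suppose that paths of every length satisfy $x(0)_m=a$. By induction on $t$,
all such paths of length at least $t$ have the same value $x(t)_m$. We take
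this value as $u(t)$.

\subsection{Lemma~\ref{lem-neutral}}
Paths of $r$ project to paths of $r_{\ot}$, which gives one direction. For
the other, let $\delta:=\{y_\tau\mid(x,y)\in R\}$ and fix $a(0)\in\delta$. It
suffices to lift any path $\bar x(0),\dots,\bar x(\ell)$ of $r_{\ot}$ to a
path of $r$ whose first state has $\tau$-part $a(0)$.

Suppose that $a(t)\in\delta$ has been defined. Some pair of $R$ projects to
$(\bar x(t),\bar x(t+1))$. By (DN1), there is such a pair $(x',y')$ with
$x'_\tau=a(t)$. We put $a(t+1):=y'_\tau\in\delta$. The states with parts
$a(t)$ and $\bar x(t)$ form the required path.

\subsection{Theorem~\ref{thm-main}}
Items~1 and~2 follow from Lemmas~\ref{lem-persistent} and~\ref{lem-neutral}.

In item~3, (DN2) gives $\{y_\tau\mid(x,y)\in R\}\subseteq\delta$, so $\tau$
is neutral by (DN1). The set
$\mathcal X:=\Set{\query{p(\tilde X)}{c}}_{\ot}$ is the domain of the
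relation of $r_{\ot}$, and it is not empty. By hypothesis it is included in
the range of this relation. So every point of $\mathcal X$ has a predecessor,
which is again in $\mathcal X$. Going backwards, we get paths of every length
inside $\mathcal X$. As $\mathcal X\subseteq\Set Q_{\ot}$, all the points of
$\mathcal X$ agree on $m\setminus\tau$. Hence $m\setminus\tau$ is persistent
for $r_{\ot}$, with a constant sequence $u$.

\section{Proof of the results in Section~\ref{sec-decide}}

We use the decidability of the first-order theory of the reals and four
standard facts.

\begin{itemize}
\item[(F1)] Let $N$ be a matrix over $\mathbb K[z]$, with
  $\mathbb K\in\{\Q,\R,\C\}$. Its syzygies have a basis, forming the rows of
  a matrix $W$. This matrix has a polynomial right inverse, remains a basis
  over larger fields, and is computable if $\mathbb K=\Q$. A vector $b$ over
  $\mathbb K(z)$ is in the column space of $N$ if and only if $Wb=0$. A
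  sequence $s$ over $\mathbb K$ equals $N(\sigma)x$ for a sequence $x$ over
  $\mathbb K$ if and only if $W(\sigma)s=0$. All this follows from the Smith
  normal form, which reduces $N(\sigma)x=s$ to scalar recurrences that can be
  solved term by term.
\item[(F2)] The field $\R(z)$ can be ordered \emph{at} $\rho^+$, $\rho^-$ or
  $\infty$, using the sign of a function just above $\rho$, just below
  $\rho$, or for large arguments. The theorems of Farkas and Motzkin and
  linear programming duality~\cite{Sch86} hold in every ordered field. A
  solution, or a certificate of infeasibility, over $\R(z)$ remains one when
  it is evaluated close enough to the chosen point. Denominators can be
  cleared by multiplying by a square.
\item[(F3)] For a sequence $x$, let $\hat x(z):=\sum_tx(t)z^{-t-1}$. If
  $s=N(\sigma)x$, then $N\hat x=\hat s+f$ as formal series, for a polynomial
  vector $f$. So every row $q$ over $\C(z)$ with $qN=0$ satisfies
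  $q\hat s=-qf$. This holds numerically wherever $q$ is defined and the
  series $\hat s_i$ with $q_i\neq0$ converge absolutely.
\item[(F4)] For a vector $w$ over $\C(z)$ and $\mu\neq0$, let $[w]_\mu(t)$ be
  the residue of $w(z)z^t$ at $\mu$. Then $N(\sigma)[w]_\mu=[Nw]_\mu$. A
  scalar $w$ with no pole at $\mu$ has $[w]_\mu=0$. If its leading polar term
  is $b(z-\mu)^{-a}$, then $[w]_\mu$ is $\mu^t$ times a polynomial of degree
  $a-1$ with leading coefficient $b\mu^{1-a}/(a-1)!$.
\end{itemize}

\subsection{Lemma~\ref{lem-balanced}}
Suppose that $I$ is balanced. The non-zero entries of the corresponding
syzygy form a row $\xi(z)W$, which is positive at every $\lambda>0$.

Conversely, assume the stated condition. By (F2), $\xi W>0$ has a polynomial
solution valid for all small $\lambda>0$, and one valid for all large
$\lambda$. Every $\lambda>0$ has a neighbourhood on which a constant row is a
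solution. By compactness, there are
$0=\beta_0<\beta_1<\dots<\beta_l<\beta_{l+1}=\infty$ with $l\geq1$, a number
$\theta\in(0,1)$ and polynomial rows $\xi^0,\dots,\xi^l$ such that
\[\xi^i(\lambda)W(\lambda)>0\quad\text{for all $\lambda>0$ with }
\theta\beta_i\leq\lambda\leq\beta_{i+1}/\theta\;.\]
Put $\pi_i:=\prod_{h=1}^i(z/\beta_h)$ and $\xi:=\sum_i\pi_i^M\xi^i$.

Consider $\lambda>0$ between $\beta_i$ and $\beta_{i+1}$, and let $j\neq i$.
Then $\pi_j/\pi_i$ is a product of factors $\lambda/\beta_h$ or
$\beta_h/\lambda$, each at most~1. If $\xi^jW$ is not positive at $\lambda$,
one of these factors is less than $\theta$. Moreover, for a fixed large
$M_0$, each function
\[(\pi_j/\pi_i)^{M_0}\,(\xi^jW)_h\,/\,(\xi^iW)_h\]
is bounded on this interval. Indeed, it has no pole there, and $\pi_j/\pi_i$
tends to zero at $0$ when $i=0$ and at $\infty$ when $i=l$. So in each entry
of $\xi W$ the negative summands are $O(\theta^{M-M_0})$ times the $i$-th
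summand, uniformly in $\lambda$. For large $M$ we get $\xi W>0$ on
$(0,\infty)$.

By P\'olya's theorem~\cite[Theorem~56]{HLP}, a polynomial that is positive on
$(0,\infty)$ has non-negative coefficients after multiplication by any large
enough power of $1+z$. Hence $I$ is balanced. Finally, the stated condition
is a first-order sentence over the reals.

\subsection{Lemma~\ref{lem-run}}
For a rational sequence $u$ indexed by $m_0$, put $h:=H(\sigma)u$. Let
$\Sigma_\ell$ be the system
\[(h+G(\sigma)v)(t)\geq0\quad(t<\ell),\qquad\text{strictly in the rows of }J,\]
in the unknown $v$. The set $m$ is persistent if and only if, for some $u$,
every $\Sigma_\ell$ has a real solution. Indeed, the added rows make $u_0$ a
positive rational constant, by which we can divide, and $\Sigma_\ell$ has
rational data. By Motzkin's theorem, all the $\Sigma_\ell$ are solvable if
and only if every syzygy $q$ of $G$ with non-negative coefficients satisfies
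\begin{equation}\label{eq-motzkin}
(q(\sigma)h)(0)\geq0,\quad\text{strictly if $q_j\neq0$ for some $j\in J$.}
\end{equation}

Let $x=(u,v)$ be a strict $T$-run with $T$ admissible, and let $q$ be as
above. The support of $q$ is included in $S$, so
$(q(\sigma)h)(0)=(q(\sigma)P(\sigma)x)(0)\geq0$. Equality forces the support
into $T$, hence into $\core T$, which is disjoint from $J$.
So~(\ref{eq-motzkin}) holds and $m$ is persistent.

Now suppose that $v^\ell$ solves $\Sigma_\ell$ for each $\ell$, and put
$s^\ell:=h+G(\sigma)v^\ell$. Let $q^*$ be a syzygy of $G$ with non-negative
coefficients and support $S$, of degree at most $g$. Take $j\in S$ and
$t\geq g$, and let $bz^i$ be a non-zero summand of $q^*_j$. For $\ell>t+g$,
\[0\leq b\,s^\ell_j(t)\leq(q^*(\sigma)s^\ell)(t-i)=(q^*(\sigma)h)(t-i)\;.\]
The last quantity does not depend on $\ell$. Along a diagonal subsequence,
the limits $s_j(t):=\lim_\ell s^\ell_j(t+g)\geq0$ therefore exist for all
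$j\in S$ and $t\geq0$.

Every syzygy $q$ of $G_S$ satisfies $q(\sigma)s=q(\sigma)\sigma^gh_S$. By
(F1), $s=\sigma^gh_S+G_S(\sigma)v$ for a real sequence $v$. Let $T$ be the
set of those $j\in S$ for which $s_j$ is eventually zero. Then a shift of
$(\sigma^gu,v)$ is a $T$-run. Finally, let $q$ be a syzygy of $G$ with
non-negative coefficients and support $\core T$. We have $(q(\sigma)h)(t)=0$
for large $t$. Applying~(\ref{eq-motzkin}) to $z^tq$ gives
$\core T\cap J=\emptyset$.

\subsection{Lemma~\ref{lem-round}}
Let $K$ be a matrix over $\Q[z]$ whose columns span the kernel of $P_T$ over
$\Q(z)$. Let $W$ be a basis of the syzygies of $K_{m_0}$. Let $F_0$ be $W$
completed by zero columns for the positions outside $m_0$. As $F_0K=0$, the
rows of $F_0$ are in the row space of $P_T$ over $\Q(z)$. So
$\chi F_0=NP_T$ for a polynomial matrix $N$ and a polynomial $\chi$, which we
take of degree at least~1. Let $F$ consist of the blocks $z^iF_0$ for
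$0\leq i<\deg\chi$. Items~1 and~2 are then clear.

For item~3, put $u:=x_{m_0}$. The sequence $W(\sigma)u$ is annihilated by
$\chi(\sigma)$ and its first $\deg\chi$ terms are rational, so it is
rational. The rows of $W$ are independent. Hence (F1) gives a rational
sequence $u^\circ$ with $W(\sigma)u^\circ=W(\sigma)u$, and then a real
sequence $w$ with $u-u^\circ=K_{m_0}(\sigma)w$. For a rational sequence $w'$,
put
\[x':=x+K(\sigma)(w'-w)\;.\]
Then $P_T(\sigma)x'=0$, and $x'_{m_0}=u^\circ+K_{m_0}(\sigma)w'$ is rational.

Suppose that $(P_j(\sigma)x)(t)>0$ for $j\in S\setminus T$ and $t\geq t_0$.
Each value $(P_j(\sigma)x')(t)$ depends on boundedly many terms of $w'$, and
each term of $w'$ affects finitely many such values. So we can choose each
$w'(t)$ close enough to $w(t)$ to keep all these values positive. Then
$\sigma^{t_0}x'$ is a strict $T$-run.

\subsection{Theorem~\ref{thm-sound}}
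Choose a finite non-empty family of witnesses $(y^l,e^l)$ such that the
vectors $\re\alpha(e^l)$ span $V$. Put $y:=\sum_ly^l$ and
$x:=y+\sum_l\theta_l\re e^l$ for real numbers $\theta_l$. Then
$P_T(\sigma)x=0$.

For $j\in S\setminus T$, the sequence $P_j(\sigma)y$ is eventually positive
and $P_j(\sigma)e^l=O(P_j(\sigma)y)$. So $P_j(\sigma)x$ is eventually
positive for all small enough $\theta$. As $\theta$ ranges over a
neighbourhood of zero, $\alpha(x)$ covers a neighbourhood of $\alpha(y)$ in
$V$. Since $V$ is rational, we can make $\alpha(x)$ rational. We conclude by
Lemmas~\ref{lem-round} and~\ref{lem-run}.

\subsection{Theorem~\ref{thm-complete}}
The \emph{rate} of a non-negative sequence $s$ is
$\limsup_ts(t)^{1/t}\in[0,\infty]$. We begin with a lemma on rates.

\begin{lemma}\label{lem-decay}
Let finitely many non-negative sequences $s_i$ and real polynomials $q_i$
satisfy $\sum_iq_i(\sigma)s_i=0$.
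\begin{enumerate}
\item If all the $q_i$ are positive at $\infty$, then all the rates are
  finite.
\item If all the $q_i$ are positive at $0^+$ and all the rates are zero, then
  every $s_i$ is eventually zero.
\item Let $0<\rho<\infty$. If all the $q_i$ are positive at $\rho^-$ and all
  the sums $\sum_ts_i(t)\rho^{-t}$ are finite, then all the rates are less
  than $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $A(t):=\sum_i\sum_{l<\deg q_i}s_i(t+l)$. The leading coefficients are
positive, so $\sum_is_i(t+\deg q_i)\leq CA(t)$ for a constant $C$. Hence
$A(t+1)\leq(1+C)A(t)$, and the claim follows.

2. Let $o_i$ be the order of $q_i$ at zero. The sequence
$A(t):=\sum_i\sum_{l\geq o_i}s_i(t+l)$ is finite and has rate zero. The
lowest coefficients are positive, so
$A(t)-A(t+1)=\sum_is_i(t+o_i)\leq CA(t+1)$. Thus $A(t)\geq(1+C)^{-t}A(0)$,
which forces $A(0)=0$.

3. Replacing $s_i(t)$ by $s_i(t)\rho^{-t}$ and $q_i(z)$ by $q_i(\rho z)$, we
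may assume that $\rho=1$. Write $q_i=(1-z)^{o_i}\big(b_i+(1-z)g_i\big)$,
where $b_i>0$ and $g_i$ is a polynomial. For a summable sequence $s$, let
$(\Theta s)(t):=\sum_{l\geq t}s(l)$. The operator $\Theta$ commutes with
$\sigma$, and $(1-\sigma)\Theta s=\Theta(1-\sigma)s=s$. Put
$s^{[l]}:=\Theta^ls$ for $l\geq0$, when this is defined, and
$s^{[l]}:=(1-\sigma)^{-l}s$ for $l<0$.

We prove by induction on $l\geq0$ that every $s_i^{[l-o_i]}$ is defined and
summable, and that
\[\sum_i\big(b_i+(1-\sigma)g_i(\sigma)\big)s_i^{[l-o_i]}=0\;.\]
For $l=0$ this is the hypothesis. Applying $\Theta$ gives the identity for
$l+1$, which reads
\begin{equation}\label{eq-moments}
\sum_ib_i\,s_i^{[l+1-o_i]}=-\sum_ig_i(\sigma)\,s_i^{[l-o_i]}\;.
\end{equation}
The right-hand side is summable. On the left, the sequences with
$l+1\leq o_i$ are summable and the others are non-negative. So they are all
summable, which completes the induction.

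For $l\geq\max_io_i$, all the sequences $s_i^{[\cdot]}$
in~(\ref{eq-moments}) are non-negative. Hence
$\sum_i\|s_i^{[l+1-o_i]}\|_1\leq C\sum_i\|s_i^{[l-o_i]}\|_1$, where $C\geq1$
does not depend on $l$. Therefore
$\sum_t\binom{t+l}{l}s_i(t)=\|\Theta^ls_i\|_1=O(C^l)$. Multiply by $\theta^l$
with $0<\theta<1/C$ and sum over $l$. We obtain
$\sum_ts_i(t)(1-\theta)^{-t-1}<\infty$, so the rate of $s_i$ is at most
$1-\theta$.
\end{proof}

\begin{proposition}\label{prop-envelope}
Let $x$ be a $T$-run with $E_V(\sigma)x=0$. Suppose that
$F(\sigma)x=\sum_\mu b_\mu$, where $\mu$ ranges over the non-zero roots of
$\chi$ and $b_\mu(t)$ is $\mu^t$ times a vector of polynomials of degree less
than $\deg\chi$. Then $\alpha(x)\in Z(T,V)$.
\end{proposition}

\begin{proof}
Put $U:=S\setminus T$. Let $N$ consist of the rows $N_j:=P_j$ for $j\in U$
and of the rows of $E_V$ and $-E_V$. Then $s:=N(\sigma)x\geq0$. Let $\rho_i$
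be the rate of $s_i$, which is zero for the rows of $\pm E_V$. Every minor of
$N$, and of $N$ extended with the rows of $F$, has degree at most
$(n+1)\gamma$.

\medskip\noindent\emph{Step 1: classifying the rows.}
Let $j\in U$ with $0<\rho_j<\infty$. Over $\R(z)$ ordered at $\rho_j^+$,
consider the linear program
\[\text{maximize }N_jw\quad\text{subject to}\quad
N_iw\geq-1\text{ for all $i$ with }\rho_i\leq\rho_j\;.\]
The vector $w=0$ is feasible. Suppose that the program has an optimum
$\varphi_j\geq0$. By duality, there is a row $q\geq0$, supported on
$\{i\mid\rho_i\leq\rho_j\}$, with $N_j+qN=0$ and $\sum_iq_i=\varphi_j$. By
(F3), $\hat s_j+q\hat s=-f_j-qf$ just above $\rho_j$, where $q\hat s\geq0$.
Hence
\begin{equation}\label{eq-bound}
\hat s_j(\lambda)=O\big(1+\varphi_j(\lambda)\big)
\quad\text{as }\lambda\downarrow\rho_j\;.
\end{equation}
We give each $j\in U$ a case, a point, and a set of rows $I_j$ that contains
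$j$ and the rows of $\pm E_V$. In cases (c) to (e), $0<\rho_j<\infty$.
\begin{center}
\begin{tabular}{llll}
\hline
case & condition & point & $I_j$\\
\hline
(a) & $\rho_j=\infty$ & $\infty$ & all rows\\
(b) & $\rho_j=0$ & $0^+$ & $\{i\mid\rho_i=0\}$\\
(c) & the program is unbounded & $\rho_j^+$ & $\{i\mid\rho_i\leq\rho_j\}$\\
(d) & $\varphi_j$ has a pole at $\rho_j$ & $\rho_j^+$ &
  $\{i\mid\rho_i\leq\rho_j\}$\\
(e) & $\varphi_j$ has no pole at $\rho_j$ & $\rho_j^-$ &
  $\{i\mid\rho_i<\rho_j\}$ and the rows\\
 & & & of rate $\rho_j$ in case (e)\\
\hline
\end{tabular}
\end{center}
In case (e), every $i\in I_j$ has $\sum_ts_i(t)\rho_j^{-t}<\infty$. This is
clear if $\rho_i<\rho_j$. Otherwise it follows from~(\ref{eq-bound}) by
monotone convergence.

\medskip\noindent\emph{Step 2: construction of $y$.}
In each case other than (d), there is a vector $w$ over $\R(z)$ with
$N_{I_j}w\geq0$ and $N_jw>0$ at the indicated point. In case (c), this holds
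because the program is unbounded. Suppose that it fails in case (a), (b) or
(e). Then Farkas' lemma gives a syzygy $q$ of $N_{I_j}$ with $q\geq0$ and
$q_j>0$ at that point. Apply Lemma~\ref{lem-decay} to the support of $q$. It
says, respectively, that $\rho_j$ is finite, that $s_j$ is eventually zero,
or that the rate of $s_j$ is less than $\rho_j$. Each is a contradiction.

In these four cases we put $y^j(t):=\beta_j^t\,w(\beta_j)$, with $\beta_j$
close to the point and on the indicated side. Then $N_{I_j}(\sigma)y^j\geq0$
and $N_j(\sigma)y^j>0$.

In case (d), let $a_j$ be the order of the pole of $\varphi_j$. The optimum
is attained on a minimal face of the feasible set. By Cramer's rule, some
optimal $w$ has a minor of $N$ as common denominator. So the poles of $w$ at
$\rho_j$ have order at most $(n+1)\gamma$, and $a_j\leq(n+1)\gamma$. We put
$\beta_j:=\rho_j$ and $y^j:=[w]_{\rho_j}$. For $i\in I_j$, the function
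$N_iw\geq-1$ has either no pole at $\rho_j$ or a positive leading polar
coefficient. By (F4), $N_i(\sigma)y^j$ is eventually non-negative. Moreover,
the largest monomial of $N_j(\sigma)y^j$ is a positive multiple of
$t^{a_j-1}\beta_j^t$.

Let $\Omega$ be the finite set made of the rates and of the moduli of the
roots of $\chi$. We choose the $\beta_j$ so close to the $\rho_j$ that:
\begin{itemize}
\item $\rho_i<\rho_j$ implies $\beta_i<\beta_j$, for all $i,j\in U$;
\item $\rho<\rho_j$ implies $\rho<\beta_j$, for all $\rho\in\Omega$ and
  $j\in U$.
\end{itemize}
Put $y:=\sum_{j\in U}y^j$. Each $E_V(\sigma)y^j$ is eventually both
non-negative and non-positive. Being a sum of monomials, it is zero.

Let $i,j\in U$ with $i\notin I_j$. Either $\rho_j<\rho_i$, or the rates are
equal with $j$ in case (e) and $i$ in case (c) or (d). In both situations,
$\beta_j<\beta_i$. So each summand of $N_i(\sigma)y$ is eventually
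non-negative or has a base smaller than $\beta_i$. Therefore the largest
monomial of $N_i(\sigma)y$ has a positive coefficient, and it is at least as
large as that of $N_i(\sigma)y^i$.

\medskip\noindent\emph{Step 3: construction of $e$.}
Fix $\mu$ and put $\rho:=|\mu|$. Let $I$ consist of the rows of $E_V$ and of
those $j\in U$ with $\beta_j\leq\rho$. For $j\in I$, put $d_j:=a_j$ if $j$ is
in case (d) and $\rho_j=\rho$, and $d_j:=0$ otherwise. Every $j\in I$ has
$\rho_j\leq\rho$, and equality can only occur in case (d) or (e).
With~(\ref{eq-bound}), this gives
\begin{equation}\label{eq-order}
\hat s_j(\lambda)=O\big((\lambda-\rho)^{-d_j}\big)
\quad\text{as }\lambda\downarrow\rho,\text{ for all }j\in I\;.
\end{equation}

By B\'ezout's identity, some $g\in\C[z]$ satisfies
$g(\sigma)F(\sigma)x=b_\mu$. Put $x':=g(\sigma)x$ and
$s'_j:=N_j(\sigma)x'=g(\sigma)s_j$. For $j\in I$ and $\rho<|z|<\rho+1$, we
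have $|\hat s'_j(z)|\leq C\hat s_j(|z|)$. The series $\hat b_\mu$ converges
for $|z|>\rho$. Its sum is a rational function with no pole other than $\mu$,
where the order is at most $\deg\chi$, and $[\hat b_\mu]_\mu=b_\mu$.

Let $M$ consist of the rows $(z-\mu)^{d_j}N_j$ for $j\in I$, followed by the
rows of $F$. Let $b$ be the column $(0,\hat b_\mu)$, split in the same way.
If $(q,q')$ is a syzygy of $M$, then (F3) applied to $x'$ shows that
\[\sum_{j\in I}q_j\,(z-\mu)^{d_j}\,\hat s'_j+q'\,\hat b_\mu\]
is a polynomial. Let $z=\mu\lambda/\rho$ with $\lambda\downarrow\rho$. The
sum over $I$ stays bounded by~(\ref{eq-order}). So $q'\hat b_\mu$ has no pole
at $\mu$.

Let $W$ be a basis of the syzygies of $M$ and $W'$ a polynomial right inverse
of $W$. We have shown that $Wb$ has no pole at $\mu$. As $W(b-W'Wb)=0$, (F1)
gives a vector $w$ over $\C(z)$ with $Mw=b-W'Wb$. Thus, at $\mu$, the vector
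$Fw-\hat b_\mu$ has no pole, and $N_jw$ has a pole of order at most $d_j$ for
$j\in I$. The poles of $N_Iw$ and $Fw$ at $\mu$ then have order at most
$\max((n+1)\gamma,\deg\chi)$. Solving for $w$ from these two vectors by
Cramer's rule, we may assume that its poles at $\mu$ have order at most $D$.

By (F4), $F(\sigma)[w]_\mu=b_\mu$ and $E_V(\sigma)[w]_\mu=0$. Let $j\in U$.
If $j\notin I$, then $|\mu|<\beta_j$. If $j\in I$ and $d_j=0$, then
$N_j(\sigma)[w]_\mu=0$. In the remaining case $|\mu|=\beta_j$, and the
polynomial factor of $N_j(\sigma)[w]_\mu$ has degree less than $a_j$. So no
monomial of $N_j(\sigma)[w]_\mu$ is larger than the largest monomial of
$N_j(\sigma)y^j$.

Let $e$ be the sum over $\mu$ of these sequences $[w]_\mu$. Then $(y,e)$ is a
witness and $F(\sigma)e=F(\sigma)x$. Hence $\alpha(x)\in Z(T,V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-complete}]
By Lemma~\ref{lem-run}, there is a $T$-run $x$ with $T$ admissible. By
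Lemma~\ref{lem-round}, $F(\sigma)x$ is rational and annihilated by
$\chi(\sigma)$. We replace $x$ by $\sigma^{\deg\chi}x$, which removes the
contribution of the root~$0$. Then $F(\sigma)x$ and all its shifts have the
form required in Proposition~\ref{prop-envelope}.

Suppose that all the terms of $F(\sigma)x$ belong to $V_i$, as is the case
for $i=0$. Then $E_{V_i}(\sigma)x=0$. The proposition, applied to
$\sigma^tx$, gives $(F(\sigma)x)(t)\in Z(T,V_i)$ for every $t$. These vectors
are rational, so they belong to $V_{i+1}$. By induction, no $Z(T,V_i)$ is
empty. The subspaces decrease, so $V_{i+1}=V_i$ for some $i\leq d$. For this
$i$, the set $Z(T,V_i)$ spans $V_i$.
\end{proof}

\subsection{Theorem~\ref{thm-algo}}
The set $S$ and the admissible sets are computable by
Lemma~\ref{lem-balanced}. Given $V$, we can test $Z(T,V)$ for emptiness. We
obtain a basis of its span by repeatedly computing an algebraic point of
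$Z(T,V)$ outside the span of the previous ones. So this span is given by
linear equations over a number field. Expanding them in a basis of that field
over $\Q$ gives rational equations for its rational points.
Hence~(\ref{eq-descent}) is computable. By Theorems~\ref{thm-sound}
and~\ref{thm-complete}, lines~2 to~4 decide persistence. Therefore the
algorithm decides acceptance.

When it succeeds, the construction in the proof of Theorem~\ref{thm-sound} is
effective. We take witnesses with algebraic parameters. By comparing their
monomials, we compute $t_0$ and $C>0$ such that, for $t\geq t_0$ and
$j\in S\setminus T$,
\[(P_j(\sigma)y)(t)>0\quad\text{and}\quad
|(P_j(\sigma)e^l)(t)|\leq C\,(P_j(\sigma)y)(t)\;.\]
By solving a linear system for a rational point of $V$ close to $\alpha(y)$,
we find algebraic $\theta_l$ such that $C\sum_l|\theta_l|<1$ and $\alpha(x)$
is rational. The terms of $x$ are computable algebraic vectors. By (F1), so
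are the terms of $u^\circ$ and $w$ in the proof of Lemma~\ref{lem-round}, and
the rounding tolerances are computable as well. We thus obtain the rational
part of $x'(t_0)$. Divided by its coordinate~$0$, it gives the values at the
positions $m\setminus\tau$.

By the proof of Lemma~\ref{lem-neutral}, any point of
$\{y_\tau\mid(x,y)\in R\}$ provides values at the positions $m\cap\tau$. The
query with these values, and distinct variables elsewhere, loops.

\section{Proof of the results in Section~\ref{sec-hard}}

\subsection{Simulating a counter machine}
Let $\mathcal W_\iota$ be the $\iota$-th recursively enumerable set.
Finiteness of $\mathcal W_\iota$ is $\Sigma^0_2$-complete, and its emptiness
is $\Pi^0_1$-complete~\cite{Rog67}.

We fix a deterministic counter machine that never halts. Each instruction $q$
acts on one counter $i(q)$. It either increments it, or branches on whether
it is zero and decrements it if not. On input $\iota$, the machine enumerates
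$\mathcal W_\iota$ without repetition. After finding the $j$-th element, it
waits for at least $j$ steps and then executes once a marked instruction,
which is used nowhere else. Let $b(t)$ be $1$ if the marked instruction is
executed at time $t$, and $0$ otherwise. Put
$\omega_\iota:=\sum_tb(t)2^{-t-1}$. If $\mathcal W_\iota$ is infinite, then
$b$ has infinitely many ones with unbounded gaps, so it is not eventually
periodic. Hence $\omega_\iota$ is rational if and only if $\mathcal W_\iota$
is finite. It is zero if and only if $\mathcal W_\iota$ is empty.

We encode a configuration by the indicators $e_q$ of the current instruction
and by the numbers $\gamma_i:=2^{-c_i}$, where $c_i$ is the value of
counter~$i$. Let $x$ list these numbers together with
\[u_q:=\max(0,\gamma_{i(q)}+e_q-1)\qquad\text{and}\qquad
v_q:=\max(0,2\gamma_{i(q)}+e_q-2)\;.\]
Then $u_q=e_q\gamma_{i(q)}$. Also, $v_q$ is $1$ if $q$ is current and its
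counter is zero, and $0$ otherwise. The next values of the $e_q$ and
$\gamma_i$ are linear in $x$:
\begin{itemize}
\item an increment $q$ subtracts $u_q/2$ from $\gamma_{i(q)}$ and passes
  $e_q$ to its successor;
\item a test $q$ adds $u_q-v_q$ to $\gamma_{i(q)}$, passes $v_q$ to its zero
  branch, and passes $e_q-v_q$ to its other branch.
\end{itemize}
So, for a fixed rational matrix $A$ and a fixed rational vector $a$, the
computation satisfies
\begin{equation}\label{eq-relu}
x(t+1)=\max(0,Ax(t)+a)\;.
\end{equation}
The entries of $x(t)$ lie in $[0,1]$, and one of them, $x_*(t)$, equals
$b(t)$. The vector $x(0)=x^\iota$ is rational and computable from $\iota$.

Choose a rational $\varepsilon\in(0,1)$ with
$\varepsilon\|A^\top\|_\infty\leq1/4$. Let $\mathcal B$ be the box of the
tuples $\xi=(x,y,g,o)$ with $0\leq x\leq1$, $0\leq y\leq2$, $|g|\leq C$ and
$0\leq o\leq1$. Here $C$ is a rational bound on $|y\cdot Ax|$ for such $x$
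and $y$. Let $\Pi$ be the polytope of the pairs
$(\xi,\xi')\in\mathcal B\times\mathcal B$ that satisfy
\begin{gather*}
x'\geq Ax+a,\qquad y\leq\mathbf 1+\varepsilon A^\top y',\\
g=\mathbf 1\cdot x'-a\cdot y+\varepsilon g',\qquad o'=2o-x_*\;.
\end{gather*}
Define the rational affine map
$\Init(\xi,\omega):=(x-x^\iota,\ g-y\cdot Ax^\iota,\ o-\omega)$.

\begin{lemma}\label{lem-simulation}
Let $\omega\in\R$. There is an infinite real sequence $\xi$ with consecutive
pairs in $\Pi$ and $\Init(\xi(0),\omega)=0$ if and only if
$\omega=\omega_\iota$.
\end{lemma}

\begin{proof}
For any sequences $x$ and $y$, put
\begin{gather*}
s(t):=x(t+1)-Ax(t)-a,\qquad h(t):=y(t)\cdot Ax(t),\\
\bar y(t):=\mathbf 1+\varepsilon A^\top y(t+1)-y(t)\;.
\end{gather*}
Expanding the products gives
\begin{equation}\label{eq-gap}
y(t)\cdot s(t)+\bar y(t)\cdot x(t+1)
=\mathbf 1\cdot x(t+1)-a\cdot y(t)-h(t)+\varepsilon h(t+1)\;.
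\end{equation}

$\Rightarrow$) The right-hand side of~(\ref{eq-gap}) equals
$(g-h)(t)-\varepsilon(g-h)(t+1)$. Multiply by $\varepsilon^t$ and sum over
$t$. As $g-h$ is bounded, the result is $(g-h)(0)=0$. All the factors on the
left are non-negative, so all the products vanish. Every entry of
$y(t)+\bar y(t)$ is at least $1/2$. Hence, for each $i$, either $s_i(t)=0$ or
$x_i(t+1)=0$. This is~(\ref{eq-relu}), so $x_*(t)=b(t)$. As $o$ is bounded,
$\omega=o(0)=\omega_\iota$.

$\Leftarrow$) Let $x$ be the true computation and put
$o(t):=\sum_lb(t+l)2^{-l-1}$. Let $\Lambda(t)$ be the diagonal $0/1$ matrix
that selects the entries where $s(t)$ vanishes. The map
\[y\mapsto\big(\Lambda(t)(\mathbf 1+\varepsilon A^\top y(t+1))\big)_{t\geq0}\]
is a contraction of the set of sequences with entries in $[0,2]$, for the
supremum norm. Let $y$ be its fixed point. Then $\bar y\geq0$ and the
left-hand side of~(\ref{eq-gap}) vanishes. So $g:=h$ satisfies the remaining
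conditions.
\end{proof}

\subsection{Theorem~\ref{thm-hard}}
Non-termination of a class has the form ``there is a rational vector such
that, for all $\ell$, a given linear system is solvable''. So the problem is
in $\Sigma^0_2$. In the clauses below, primed variables are the arguments of
the body and $\|\cdot\|$ is the maximum norm. Their constraints are
conjunctions of non-strict linear inequalities, and their arities do not
depend on $\iota$.

\paragraph{Item 1.}
Let $B:=\left(\begin{smallmatrix}0&1\\3&-1\end{smallmatrix}\right)$. Its
eigenvectors are $(1,\nu)$ and $(1,\bar\nu)$, for the eigenvalues $\nu>1$ and
$\bar\nu<-\nu$ of Example~\ref{ex-irrational}. The arguments of the clause
are $(f,\omega,\zeta,\eta,\xi)$, where $\zeta$ and $\eta$ are pairs. The
constraint is
\begin{gather*}
f'=0,\qquad\omega'=\omega,\qquad\zeta\geq0,\qquad\zeta'=B\zeta+\eta',\qquad
\|\eta'-B\eta\|\leq f,\\
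\xi'\in\mathcal B,\qquad\|\Init(\xi',\omega)\|\leq\zeta_1,
\end{gather*}
together with $\phi(\xi,\xi')\geq-f$ for each inequality $\phi\geq0$ that
defines $\Pi$.

Suppose that paths of every length start at one rational state. At each
time, their states lie in a bounded set. Indeed, $f(t)=0$ and
$\xi(t)\in\mathcal B$ for $t\geq1$, the vector $\eta(1)$ is bounded, and the
other values are determined by it. The constraints are closed, so a diagonal
subsequence converges to an infinite real solution with the same first state.

In this solution, $\zeta(t)=B^t\zeta(0)+tB^{t-1}\eta(1)$. Write
$\zeta(0)=\theta(1,\nu)+\bar\theta(1,\bar\nu)$. Then
\[\zeta_1(t)=(\theta+\theta't)\nu^t+(\bar\theta+\bar\theta't)\bar\nu^t\]
for some reals $\theta'$ and $\bar\theta'$. As this sequence is non-negative,
$\bar\theta=\bar\theta'=0$. So the rational vector $\zeta(0)$ is a multiple
of $(1,\nu)$, and it must be zero. Therefore $\Init(\xi(1),\omega)=0$. From
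time~1 on, the consecutive pairs of $\xi$ belong to $\Pi$. By
Lemma~\ref{lem-simulation}, $\omega_\iota=\omega$ is rational.

Conversely, suppose that $\omega:=\omega_\iota$ is rational. Let
$\xi(1),\xi(2),\dots$ be given by Lemma~\ref{lem-simulation}, and let $M$
bound $\|\Init(\cdot,\omega)\|$ on $\mathcal B$. For $t\geq1$, put
\[f(t):=0,\qquad\eta(t):=M\nu^{t-1}(1,\nu),\qquad\zeta(t):=t\,\eta(t)\;.\]
Let $\zeta(0)$, $\eta(0)$ and $\xi(0)$ be zero, and let $f(0)$ be a large
integer. This is an infinite real solution whose first state is rational. For
each length, the paths from that state are the solutions of a rational linear
system, which therefore has a rational solution. So the corresponding ground
query loops.

Hence the class $[1,n]$ is non-terminating if and only if $\mathcal W_\iota$
is finite.

\paragraph{Item 2.}
The arguments are $(f,M,N,\xi)$ and the constraint is
\begin{gather*}
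M'=M,\qquad N'=N-1,\qquad1\leq N\leq M,\\
(\xi,\xi')\in M\Pi,\qquad\|M\,\Init(\xi/M,0)\|\leq f\;.
\end{gather*}
The last two conditions are linear in $(f,M,\xi,\xi')$. We consider the class
in which only $f$ is ground.

A path of length $\ell\geq1$ has $M\geq\ell$. Divided by $M$, its $\xi$-part
has consecutive pairs in $\Pi$ and satisfies
$\|\Init(\xi(0)/M,0)\|\leq f(0)/\ell$. Suppose that one value of $f(0)$ works
for every $\ell$. Then a diagonal subsequence converges to a sequence as in
Lemma~\ref{lem-simulation} with $\omega=0$. So $\omega_\iota=0$.

Conversely, suppose that $\omega_\iota=0$ and let $\ell\geq1$. Take
$M=N(0)=\ell$, and take for $\xi$ the sequence of Lemma~\ref{lem-simulation}
multiplied by $\ell$. Let $f(0)=0$, and let $f(t)$ be large for $t\geq1$.
This gives a real solution of length $\ell$ with $f(0)=0$, hence a rational
one.

So the class is non-terminating if and only if $\mathcal W_\iota$ is empty.

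\end{document}
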